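# What Reliability Can Certify in High Dimension: A Tight Rate for Additive Euclidean Models, and Counterexamples Beyond Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far above chance the most predictable balanced binary phenotype must be classifiable, given only the mean normalized rank (MNR) of $d$-dimensional data. Fix a bound on the MNR in $(0,1/2)$. Under independent additive noise and Euclidean distance, the guaranteed advantage has exact order $d^{-1/4}$, with no moment assumptions. With another norm it can be $O(\sqrt{\log d/d})$. Without additivity it can be smaller than every inverse power of $d$, even for Euclidean distance.

## I Introduction

Reference data sets are processed before anyone knows which phenotypes will be predicted from them. Their designers therefore want a certificate of quality that needs no labels, and test–retest reliability is a natural candidate. Two questions follow: (i) how much predictive accuracy does a given reliability certify, and (ii) which assumptions does the certificate need?

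Wang et al. [1] measure reliability by the mean normalized rank (MNR), the probability that a measurement is closer to another subject's measurement than to its own retest. They bound the Bayes error in terms of MNR under independent additive noise and Euclidean distance, and they propose relaxing these assumptions. Their bound also involves the class means and covariances, and two moment constants of the noise. Bridgeford et al. [2] develop the method under the name discriminability. Z. Wang et al. [3] relate it to intraclass correlation in Gaussian models, exactly in one dimension and approximately in several. Empirical work cautions that reliable features need not be predictive [4]. To our knowledge, none of this work determines what the MNR guarantees on its own in high dimension.

No guarantee can cover every phenotype, since one of them may be a coin flip. We therefore study the weakest useful guarantee: that *some* balanced binary phenotype has Bayes error about $(1-\alpha)/2$ or less. An example with small $\alpha$ limits every theorem that converts MNR and dimension into accuracy. For MNR at most a fixed $\varepsilon\in(0,1/2)$, and $d\to\infty$, we prove the following.

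| Noise | Distance | Guaranteed $\alpha$ |
|---|---|---|
| independent, additive | Euclidean | $\Theta_\varepsilon(d^{-1/4})$ (Theorem 1) |
| arbitrary | Euclidean | at most $\exp\{-c_\varepsilon(\log d/\log\log d)^2\}$ (Theorem 2) |
| independent, additive | worst-case norm | $O_\varepsilon(\sqrt{\log d/d})$ (Theorem 4) |

The upper bound in the first row is a standard Gaussian computation. Our main result is the matching lower bound, which holds for all signal and noise distributions. The other rows show that this rate survives neither relaxation. However, additivity becomes unnecessary for Euclidean distance once the MNR is below $10^{-7}d^{-5/2}$ (Theorem 3).

The closest mathematical results bound the expansion of geometric graphs. Spielman and Teng [5] treat nearest-neighbor graphs in fixed dimension. Alon, Moran and Yehudayoff [6], using Forster's method, show that a regular graph of density at most $1/2$ and sign rank $d$ has normalized second singular value at least $1/d$. In our setting the test–retest law is not uniform on a neighbor graph, and only its average rank is controlled.

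Section II states the results, Section III discusses them, and Appendix A contains the proofs.

## II Results

### II.A Problem Statement

A *model* consists of a random subject $V$ and measurements $O,O'\in\mathbb R^d$ that are independent and identically distributed given $V$. Let $O''$ be a measurement of an independent subject. With ties counted as in [1], the population MNR is
$$R=P(\|O-O''\|<\|O-O'\|)+\tfrac12P(\|O-O''\|=\|O-O'\|).$$
Chance level is $R=1/2$. The norm is Euclidean except in Section II.D. A model is *additive* if $O=X+Z$, where $X$ is a function of $V$ and the noise $Z$ is independent of $V$ and drawn afresh for each measurement. We assume no moments.

A *phenotype* is a random variable $Y$ that is conditionally independent of the measurements given $V$. It is *balanced* if $P(Y=1)=P(Y=-1)=1/2$. Let $L(Y)$ be the Bayes error of predicting $Y$ from $O$. The *predictability* of the model is
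$$\alpha=\sup_{Y\text{ balanced}}\big(1-2L(Y)\big)=\sup\{E f(O)g(V):\ |f|,|g|\le1,\ Eg(V)=0\}.\tag{1}$$
The second form follows by setting $g(V)=E[Y\mid V]$.

Our examples control a larger quantity, the maximal correlation $\rho$, defined by
$$\rho^2=\sup_f\frac{\operatorname{Var}E[f(O)\mid V]}{\operatorname{Var}f(O)}.$$
By Cauchy–Schwarz, $\alpha\le\rho$, and no predictor explains more than a fraction $\rho^2$ of the variance of any real phenotype. Thus the examples apply to regression as well as classification.

Let $\alpha_{\rm add}(d,\varepsilon)$ and $\alpha_{\rm all}(d,\varepsilon)$ be the infimum of $\alpha$ over additive models and over all models, respectively, in Euclidean $\mathbb R^d$ with $R\le\varepsilon$. Write $\ell=\log(1/\varepsilon)$. The letters $c,C$ denote positive absolute constants.

### II.B Reliability and Classification Error under Additive Noise

The isotropic Gaussian model sets the benchmark.

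**Lemma 1.** *If $X\sim N(0,rI_d)$ and $Z\sim N(0,(1-r)I_d)$ with $0<r\le1$, then $\rho^2=r$ and $R\le e^{-r^2d/8}$. Hence $\alpha_{\rm add}(d,\varepsilon)\le(8\ell/d)^{1/4}$.*

To match this bound we must find a predictable phenotype in an arbitrary model. The next lemma lets us work with vector-valued features instead. In an additive model, let $S$ be the difference of two independent copies of $X$. Let $A$ and $A'$ each be the difference of two independent copies of $Z$. We take $S,A,A'$ independent. All three are symmetric.

**Lemma 2.** *Let $F$ be a measurable map from $\mathbb R^d$ to the unit ball of a separable real Hilbert space. In every model,*
$$E\big\|E[F(O)\mid V]-EF(O)\big\|\le4\alpha.$$
*If the model is additive and $F$ is odd, then $E\|E[F(S+A)\mid S]\|\le8\alpha$.*

It follows that when $\alpha$ is small, noise dominates signal in each direction. Put
$$H(w,s)=P\big(|\langle w,A\rangle|<|\langle w,s\rangle|\big).$$

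**Lemma 3.** *In an additive model:*

*(i) $E\|H(\cdot,S)\|_{L^2(\nu)}\le8\alpha$ for every probability measure $\nu$ on $\mathbb R^d$;*

*(ii) if $b>0$ and $0<t\le|\langle w,s\rangle|$, then $P(|\langle w,A\rangle|\le b)\le(2\lceil b/t\rceil+1)H(w,s)$.*

A departure of $R$ from chance must then come from the squared length of the signal, which has to compete with inner products of the noise.

**Lemma 4.** *In an additive model with $\gamma=|1-2R|>0$, either $\alpha\ge\gamma^2/224$, or there is $h>0$ such that*
$$P(|\langle A,A'\rangle|\le h)\ge q\qquad\text{and}\qquad P(3\|S\|^2\ge h)\ge q\tag{2}$$
*with $q=\gamma^2/4$.*

The main step uses the smallness of $\alpha$ twice. It passes from $\langle A,A'\rangle$ to $\langle A,S\rangle$, and then to the inner product of two independent signals, gaining a factor of order $\alpha$ each time. Normalized signals in $\mathbb R^d$ have inner products of root mean square at least $d^{-1/2}$, which forces $\alpha^2\gtrsim d^{-1/2}$. The difficulty is that (2) controls only a fraction of the noise, and the rest may be arbitrarily large.

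**Lemma 5.** *If an additive model satisfies (2) for some $h,q>0$, then $\alpha\ge q^5d^{-1/4}/1344$.*

**Theorem 1.** *Every additive model in Euclidean $\mathbb R^d$ satisfies*
$$\alpha\ge2^{-21}\,|1-2R|^{10}\,d^{-1/4}.$$
*Consequently, for every $\varepsilon\in(0,1/2)$,*
$$2^{-21}(1-2\varepsilon)^{10}d^{-1/4}\le\alpha_{\rm add}(d,\varepsilon)\le(8\ell)^{1/4}d^{-1/4}.$$

For comparison, Lemma 3 of [1] bounds the signal-to-noise ratio from below by a quantity no larger than $a/\sqrt2$, where $a$ is one of its moment constants. For isotropic Gaussian noise, the Gaussian Poincaré inequality gives $a^2\le6/d$. In the model of Lemma 1, that bound is therefore $O(d^{-1/2})$, while Theorem 1 gives the correct order $d^{-1/4}$ at fixed $R$.

### II.C Reliability without Additive Noise

When the noise may depend on the subject, no polynomial guarantee remains at fixed MNR.

**Theorem 2.** *For integers $m\ge1$, $t\ge3$ and $d\ge t^{7mt}$, there is a model whose measurements take finitely many values on a sphere in Euclidean $\mathbb R^d$, with*
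$$R\le6\cdot2^{-m}\qquad\text{and}\qquad\rho^2\le2^{1-mt^2}.$$
*Consequently, if $\varepsilon\le1/4$ and $\Lambda=(\log d)/\ell\ge C$, then*
$$\alpha_{\rm all}(d,\varepsilon)\le d^{-c\Lambda/\log^2\Lambda}.$$

The bound is smaller than every inverse power of $d$ whenever $\varepsilon=d^{-o(1)}$. In the construction, two measurements of one subject satisfy a quadratic equation over $\mathbb F_2$, and Euclidean distance is made to test that equation. The test uses interpolation on the typical range of an inner product. We borrow this idea from Alman and Williams [7]; see [8] for the related approximate sign rank of the Hadamard matrix.

Some restriction on $\varepsilon$ is necessary, because Euclidean space has limited room for nearly orthogonal vectors. The next lemma is a one-sided form of Welch's bound [9].

**Lemma 6.** *Let $1\le k\le d$ be an integer and $\omega=\sqrt{k/(6d)}$. Independent, identically distributed unit vectors $U,U'\in\mathbb R^d$ satisfy $P(\langle U,U'\rangle>\omega/2)\ge\omega^{2k+1}/4$.*

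**Theorem 3.** *Let $1\le k\le d$ be an integer. Every model in Euclidean $\mathbb R^d$ with $R\le10^{-5}\big(k/(6d)\big)^{k+3/2}$ satisfies $\alpha\ge\frac1{32}(k/d)^{1/4}$.*

**Corollary.** *If $e^{-d}\le\varepsilon\le1/4$, then*
$$c\left(\frac{\ell}{d\log(2d/\ell)}\right)^{1/4}\le\alpha_{\rm add}(d,\varepsilon)\le\left(\frac{8\ell}{d}\right)^{1/4}.$$
*If also $\varepsilon\le10^{-7}d^{-5/2}$, the same bounds hold for $\alpha_{\rm all}(d,\varepsilon)$.*

### II.D Reliability without Euclidean Distance

Theorem 1 also fails if we keep additivity and change the norm.

**Theorem 4.** *For every $d$ and $0<\varepsilon\le1/4$, there are a norm on $\mathbb R^d$ and an additive model with bounded signal and noise such that the MNR in that norm is at most $\varepsilon$ and $\rho^2\le C\log(d/\varepsilon)/d$.*

## III Discussion

**Summary.** Under additive noise and Euclidean distance, any fixed reliability above chance certifies an advantage of order $d^{-1/4}$ for some phenotype, and no more. Certifying a constant advantage from MNR and dimension alone requires an MNR that is exponentially small in $d$.

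**Recommendations.**

- Read the MNR together with the dimension. The most reliable data set in [1] has MNR $0.0151$ on 131 regions, so $d=8515$. Lemma 1 gives a model that is at least as reliable in that dimension, yet has Bayes error above $0.37$ for every balanced phenotype. This limits what the number certifies, not what those data contain.
- Treat additivity and the choice of norm as substantive assumptions. Nonlinear processing need not preserve additivity.

**Next Steps.** We have not optimized the constant or the exponent $10$ in Theorem 1. The Corollary leaves a gap of order at most $(\log d)^{1/4}$. We do not prove lower bounds matching Theorems 2 and 4.

## A Proofs

In an additive model, write $O=X+Z_1$, $O'=X+Z_2$ and $O''=X'+Z_3$. With $S=X'-X$, $A=Z_3-Z_2$ and $B=Z_2+Z_3-2Z_1$,
$$Q:=\|O-O''\|^2-\|O-O'\|^2=\langle S+A,S+B\rangle,\qquad1-2R=E\operatorname{sign}Q,\tag{3}$$
where $\operatorname{sign}0=0$.

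**Proof of Lemma 1.** The maximal correlation of jointly Gaussian vectors is their largest canonical correlation [10], so $\rho^2=r$.

Corresponding coordinates of $S+A$ and $S+B$ have variances $2$ and $6-4r$ and covariance $2r$. Their covariance matrix has determinant $\Delta\le12$. At $t=r/6$, the Gaussian integral gives
$$R\le Ee^{-tQ}=(1+4tr-t^2\Delta)^{-d/2}\le(1+r^2/3)^{-d/2}\le e^{-r^2d/8}.$$
Take $r=\sqrt{8\ell/d}$ if $8\ell\le d$. Otherwise the claimed bound exceeds one, and the model with $r=1$ has $R=0$. □

**Proof of Lemma 2.** Grothendieck's inequality [11] states the following. If a real matrix satisfies $|\sum m_{ij}s_it_j|\le\kappa$ for all $s_i,t_j\in[-1,1]$, then $|\sum m_{ij}\langle u_i,v_j\rangle|\le2\kappa$ for all $u_i,v_j$ in the unit ball of a Hilbert space. By approximation with simple functions, it also holds for finite signed measures on a product space.

For $|f|,|g|\le1$, applying (1) to $(g-Eg)/2$ gives $|\operatorname{Cov}(f(O),g(V))|\le2\alpha$. Apply Grothendieck's inequality to the joint law of $(O,V)$ minus the product of its marginals. Pairing $F(O)$ with the unit vector in the direction of $E[F(O)\mid V]-EF(O)$ gives the first claim.

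Now let $(X,O)$ and $(\tilde X,\tilde O)$ be independent copies, and consider $Ef(O-\tilde O)g(X-\tilde X)$. Replace the law of the first pair by the product of its marginals. Conditioning on the second pair shows that the expectation changes by at most $2\alpha$. Doing the same for the second pair gives
$$|\operatorname{Cov}(f(S+A),g(S))|\le4\alpha.$$
The second claim follows as before, because $EF(S+A)=0$ for odd $F$. □

**Proof of Lemma 3.** For a symmetric real variable $U$ and $u>0$, we have $E\operatorname{sign}(u+U)=P(-u<U\le u)$. Thus $|E\operatorname{sign}\langle w,s+A\rangle|\ge H(w,s)$. Part (i) is Lemma 2 applied to $F(o)=\operatorname{sign}\langle\cdot,o\rangle\in L^2(\nu)$.

Part (ii) is a weak form of an inequality of Alon and Yuster [12]. Let $p_i=P(\langle w,Z\rangle\in[it,(i+1)t))$. Then $H(w,s)\ge\sum_ip_i^2$, while
$$P(|\langle w,A\rangle|\le b)\le\sum_{|i-j|\le\lceil b/t\rceil}p_ip_j\le(2\lceil b/t\rceil+1)\sum_ip_i^2.\qquad\square$$

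**Proof of Lemma 4.** Put $G=S+A$. The triples $(S,A,B)$ and $(-S,-A,B)$ have the same law. So (3) gives
$$1-2R=\tfrac12E\big[\operatorname{sign}(\langle G,S\rangle+\langle G,B\rangle)+\operatorname{sign}(\langle G,S\rangle-\langle G,B\rangle)\big].$$
The two signs cancel outside the event $\mathcal E=\{|\langle G,B\rangle|\le|\langle G,S\rangle|,\ S\ne0\}$. Hence $P(\mathcal E)\ge\gamma$.

Let $\mathcal E'$ be the same event with $Z_1$ replaced by an independent copy $Z_1'$. Conditioning on $(S,Z_2,Z_3)$ and applying Jensen's inequality gives $P(\mathcal E\cap\mathcal E')\ge\gamma^2$. Put $A'=Z_1'-Z_1$. On $\mathcal E\cap\mathcal E'$ we have $|\langle G,A'\rangle|\le|\langle G,S\rangle|$, and therefore
$$|\langle A,A'\rangle|\le3\max\{\|S\|^2,\ |\langle A,S\rangle|,\ |\langle A',S\rangle|\},$$
where the maximum is positive. By Lemma 3, with $b=3t$ and $\nu$ the law of $A$,
$$P\big(|\langle A,A'\rangle|\le3|\langle A,S\rangle|,\ \langle A,S\rangle\ne0\big)\le7EH(A,S)\le56\alpha.$$
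The same holds with $A$ and $A'$ exchanged. If $\alpha<\gamma^2/224$, it follows that
$$P\big(|\langle A,A'\rangle|\le3\|S\|^2,\ S\ne0\big)\ge\gamma^2-112\alpha\ge2q.$$

Let $h=\sup\{t>0:P(3\|S\|^2\ge t)\ge q\}$. This is finite, and it is positive because $P(S\ne0)\ge2q$. We have $P(3\|S\|^2\ge h)\ge q$ and $P(3\|S\|^2>h)\le q$. The last display then gives $P(|\langle A,A'\rangle|\le h)\ge q$. □

**Proof of Lemma 5.** Rescale the measurements so that $h=1$. Put $\eta=224\alpha/q$ and $\psi(t)=\max(-1,\min(1,t))$. Define
$$p(w)=P(|\langle w,A\rangle|\le2),\qquad J(w,s)=p(w)\,|\psi(\langle w,s\rangle)|,\qquad\xi(s)=EJ(A,s).$$
Lemma 3(ii), with $b=2$ and $t=|\psi(\langle w,s\rangle)|$, gives $J\le7H$. By Lemma 3(i) and Markov's inequality, every probability measure $\nu$ satisfies
$$P\big(\|J(\cdot,S)\|_{L^2(\nu)}>\eta\big)\le q/4.\tag{4}$$
Taking $\nu$ to be the law of $A$ shows that the set
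$$T=\{s:\ 3\|s\|^2\ge1,\ \xi(s)\le\eta\}$$
has $P(S\in T)\ge3q/4$.

*Step 1: reweighting the signal.* We use a change of density in the style of Maurey [13]. Let $\Theta$ be the set of probability densities $\theta$, relative to the law of $S$, with $0\le\theta\le(2/q)1_T$. This set is convex and weakly compact in $L^2$.

Fix a finitely supported $\nu$. By (4), the set $T\cap\{s:\|J(\cdot,s)\|_{L^2(\nu)}\le\eta\}$ has probability at least $q/2$. Its normalized indicator is a $\theta\in\Theta$ with
$$\int E[J(w,S)^2\theta(S)]\,d\nu(w)\le\eta^2.$$
The left side is affine in each of $\nu$ and $\theta$, and weakly continuous in $\theta$. By the minimax theorem, a single $\theta\in\Theta$ works for all such $\nu$, including all point masses. Let $\sigma$ be the probability measure on $T$ with this density, and put $N(o)=\|\psi(\langle o,\cdot\rangle)\|_{L^2(\sigma)}$. Then
$$p(o)N(o)\le\eta\qquad\text{for every }o\in\mathbb R^d.\tag{5}$$

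*Step 2: suppressing the uncontrolled noise.* Let $\tau(t)=\min(1,(2-|t|)_+)$ and
$$\chi(o)=E[p(A)\,\tau(\langle o,A\rangle)].$$
The function $\chi$ is even, and
$$0\le\chi\le p,\qquad|\chi(o\pm s)-\chi(o)|\le\xi(s),\qquad E\chi(A)^2\ge q^4.\tag{6}$$
The first two properties hold because $\tau$ is 1-Lipschitz, takes values in $[0,1]$ and vanishes outside $[-2,2]$. The third follows from
$$E\chi(A')\ge E\big[P(|\langle A,A'\rangle|\le1\mid A)^2\big]\ge q^2.$$

Define $F(o)=\chi(o)^2\psi(\langle o,\cdot\rangle)\in L^2(\sigma)$. This map is odd, and $\|F(o)\|\le\eta$ by (5) and (6). Lemma 2 gives
$$\int\|EF(s+A)\|\,d\sigma(s)\le\frac2q\cdot8\alpha\eta=\frac{\eta^2}{14}.\tag{7}$$

*Step 3: the feature still detects the signal.* Fix $s\in T$. Write $\chi_\pm=\chi(A\pm s)$ and $\psi_\pm=\psi(\langle A\pm s,\cdot\rangle)$. Since $A$ is symmetric and $F$ is odd,
$$\begin{aligned}2EF(s+A)&=E[\chi_+^2\psi_+-\chi_-^2\psi_-]\\&=E[\chi_+\chi_-(\psi_+-\psi_-)]+E[(\chi_+-\chi_-)(\chi_+\psi_++\chi_-\psi_-)].\end{aligned}$$
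By (5) and (6), $|\chi_+-\chi_-|\le2\eta$ and $\|\chi_\pm\psi_\pm\|\le\eta$. So the second term has norm at most $4\eta^2$.

Evaluate the first term at $w\in T$. The difference $\psi_+(w)-\psi_-(w)$ is zero or has the sign of $\langle s,w\rangle$. Its absolute value is at least $|\psi(\langle s,w\rangle)|$ whenever $|\langle A,w\rangle|\le1$. Moreover,
$$\chi_+\chi_-\ge(\chi(A)-\eta)_+^2\ge\chi(A)^2-2\eta,\qquad E\big[\chi(A)^21_{\{|\langle A,w\rangle|>1\}}\big]\le\xi(w)\le\eta.$$
The first term therefore has absolute value at least $(q^4-3\eta)|\psi(\langle s,w\rangle)|$ at $w$. Hence
$$2\|EF(s+A)\|\ge(q^4-3\eta)N(s)-4\eta^2.\tag{8}$$

*Step 4: the dimension.* Write $\hat s=s/\|s\|$ and $\Sigma=\int\hat s\hat s^{\mathsf T}d\sigma(s)$, so that $\operatorname{tr}\Sigma=1$. For $s,w\in T$ we have $|\psi(\langle s,w\rangle)|\ge|\langle\hat s,\hat w\rangle|/3$. Thus
$$3N(s)\ge\|\Sigma^{1/2}\hat s\|\ge\langle\hat s,\Sigma^{1/2}\hat s\rangle,\qquad3\int N\,d\sigma\ge\operatorname{tr}\Sigma^{3/2}\ge d^{-1/2}.$$
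Either $\eta\ge q^4/6$, or integrating (8) and using (7) gives $q^4/(6\sqrt d)\le4\eta^2+\eta^2/7\le6\eta^2$. In both cases $\eta\ge q^4d^{-1/4}/6$. Since $\alpha=q\eta/224$, the lemma follows. □

**Proof of Theorem 1.** We may assume $\gamma=|1-2R|>0$. The first alternative of Lemma 4 already implies the bound. In the second, Lemma 5 gives $\alpha\ge\gamma^{10}d^{-1/4}/(4^5\cdot1344)$, and $4^5\cdot1344<2^{21}$. The upper bound is Lemma 1. □

**Proof of Theorem 2.** Put $n=mt^2$.

*Step 1: raw measurements.* A subject consists of $m$ independent blocks. A block is a uniform pair $(M,b)$, where $M$ is a symmetric $n\times n$ matrix over $\mathbb F_2$ with zero diagonal and $b\in\mathbb F_2^n$. Measuring the block returns $z=(x,Mx+b)$ for a fresh uniform $x\in\mathbb F_2^n$. A raw measurement consists of the $m$ outputs $\mathbf z=(z_1,\dots,z_m)$ and a fresh uniform tag $i\in\{1,\dots,2^m\}$.

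For fixed $u\ne0$, the vector $Mu$ is uniform on $u^\perp$. Indeed, $v^{\mathsf T}Mu=0$ for all admissible $M$ exactly when $v_ju_k=v_ku_j$ for all $j,k$, that is, when $v\in\{0,u\}$.

Two measurements of one block satisfy $z+z'=(u,Mu)$ with $u$ uniform. Furthermore, $z$ is uniform and independent of $z+z'$.

*Step 2: maximal correlation.* Write $e_\zeta(w)=(-1)^{\zeta\cdot w}$. In one block, for $\zeta=(\zeta_1,\zeta_2)\ne0$,
$$Ee_\zeta(z+z')=P(M\zeta_2=\zeta_1)\in[0,2^{1-n}].$$
Let $f$ be a function of the raw measurement, and let $\phi(\mathbf z)$ be its average over the tag. By Fourier expansion and independence of the blocks,
$$\operatorname{Var}E[f\mid V]=\operatorname{Cov}(\phi(\mathbf z),\phi(\mathbf z'))=\sum_{\zeta\ne0}\hat\phi(\zeta)^2\,Ee_\zeta(\mathbf z+\mathbf z')\le2^{1-n}\operatorname{Var}f.$$
So $\rho^2\le2^{1-n}$ whenever $O$ is a function of the raw measurement.

*Step 3: Euclidean embedding.* For $w=(x,y)\in\mathbb F_2^{2n}$, let $s(w)$ be the number of indices $j$ with $x_j=y_j=1$. Let $W$ be the set of even integers within distance $mt$ of $n/4$, and put
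$$K(w)=-\prod_{j\in W}(s(w)-j)^2.$$
Then $K\le0$, with equality exactly when $s(w)\in W$. As a real polynomial in the $2n$ bits, $K$ has degree at most $4(mt+1)\le6mt\le2n$. Hence $K=\sum_{\zeta\in\mathcal Z}\kappa_\zeta e_\zeta$, where
$$|\mathcal Z|\le\left(\frac{2en}{6mt}\right)^{6mt}\le t^{6mt}.$$

The $2^m\times2^m$ matrix with diagonal entries $2^m|\kappa_\zeta|$ and all other entries $\kappa_\zeta$ is diagonally dominant. It is therefore the Gram matrix of vectors $v_{\zeta,1},\dots,v_{\zeta,2^m}\in\mathbb R^{2^m}$. Define
$$O=\big(e_\zeta(z_a)\,v_{\zeta,i}\big)_{1\le a\le m,\ \zeta\in\mathcal Z}.$$
This vector has at most $m2^mt^{6mt}\le t^{7mt}$ coordinates, and we pad it with zeros. All its values have the same norm. Two measurements with different tags have inner product $\sum_aK(z_a+\tilde z_a)$.

*Step 4: reliability.* For uniform $w$, the count $s(w)$ is binomial with parameters $n$ and $1/4$. By Hoeffding's inequality, $P(|s(w)-n/4|>mt)\le2e^{-2m}$.

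For one subject, $s(z+z')$ is even, because $u^{\mathsf T}Mu=0$. Apart from the event $u=0$, the law of $z+z'$ is at most twice the uniform law. So in each block,
$$P(K(z+z')\ne0)\le2^{-n}+4e^{-2m}\le5e^{-2m}.$$

For different subjects, the sums $z_a+z_a''$ are independent and uniform. All $m$ counts are even with probability $2^{-m}(1+2^{-n})^m\le2\cdot2^{-m}$. The tag of $O$ agrees with that of $O'$ or $O''$ with probability at most $2\cdot2^{-m}$.

Outside these events, $\langle O,O'\rangle=0>\langle O,O''\rangle$, so $O'$ is strictly closer to $O$ than $O''$ is. Thus
$$R\le4\cdot2^{-m}+5me^{-2m}\le6\cdot2^{-m}.$$

For the final claim, take $m=\lceil\log_2(6/\varepsilon)\rceil\in[\ell,5\ell]$ and $t=\lfloor\Lambda/(35\log\Lambda)\rfloor$. For large $\Lambda$ we have $t\ge3$ and $7mt\log t\le\log d$. Also $mt^2\ge c(\log d)\Lambda/\log^2\Lambda$, and $\alpha\le\rho$ completes the proof. □

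**Proof of Lemma 6.** Put $T=\langle U,U'\rangle$. Every moment $ET^j=\|EU^{\otimes j}\|^2$ is nonnegative. The moment $ET^{2k}$ is the squared Frobenius norm of the second-moment matrix of $U^{\otimes k}$. That matrix has trace one and rank at most $\binom{d+k-1}{k}\le(2ed/k)^k$. Hence $ET^{2k}\ge\omega^{2k}$. Since $ET^{2k+1}\ge0$,
$$(\omega/2)^{2k+1}+P(T>\omega/2)\ge ET_+^{2k+1}\ge\tfrac12E|T|^{2k+1}\ge\tfrac12\omega^{2k+1}.\qquad\square$$

**Proof of Theorem 3.** With $\omega$ as in Lemma 6, put $\delta=\omega/2\le1/2$ and $p_0=\omega^{2k+1}/4$. Write $\hat x=x/\|x\|$, with $\hat0=0$.

The function $y\mapsto E(\|O-y\|-\|O\|)$ is convex and tends to infinity with $\|y\|$. Translate so that $0$ minimizes it. The optimality condition gives $\|E\hat O\|\le P(O=0)$. The event $O=O''=0$ shows that $P(O=0)\le\sqrt{2R}$.

For $x\ne0$, define
$$\mathcal C(x)=\{y:\ \|y\|\le\|x\|,\ \langle\hat x,\hat y\rangle>\delta\},\qquad u(x)=P(O''\in\mathcal C(x)).$$
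Let $\pi$ be the probability that $O$ lies in $\{x\ne0:u(x)\le t\}$. Consider the event that $O$ and $O''$ both lie in this set and $\langle\hat O,\hat O''\rangle>\delta$. By Lemma 6, its probability is at least $\pi^2p_0$. Considering the point of larger norm shows that it is at most $2\pi t$. Thus
$$P(O\ne0,\ u(O)\le t)\le2t/p_0.\tag{9}$$

Let $\mathcal B=\{0<\|O\|\le\|O'\|,\ \langle\hat O,\hat O'\rangle<\delta\}$ and $\beta=P(\mathcal B)$. On $\mathcal B$, every $y\in\mathcal C(O)$ satisfies
$$\|O-y\|^2\le\|O\|^2+\|y\|^2-2\delta\|O\|\|y\|\le2(1-\delta)\|O\|^2<\|O-O'\|^2.$$
The middle step uses convexity in $\|y\|\in[0,\|O\|]$ and $\delta\le1/2$. The last uses $\|O-O'\|^2\ge2\|O\|\|O'\|(1-\langle\hat O,\hat O'\rangle)$.

Hence $R\ge E[u(O)1_{\mathcal B}]$. Taking $t=\beta p_0/4$ in (9) gives $R\ge\beta^2p_0/8$. By exchangeability of $O$ and $O'$, and the hypothesis $R\le10^{-5}\omega^{2k+3}$,
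$$P(\langle\hat O,\hat O'\rangle<\delta)\le2\beta+2P(O=0)\le9\sqrt{R/p_0}\le\delta/8.$$
In particular, $\|E\hat O\|\le\delta/16$.

With probability at least $1/2$ over $V$, the conditional probability of $\langle\hat O,\hat O'\rangle<\delta$ is at most $\delta/4$. For such $V$,
$$\|E[\hat O\mid V]\|^2=E[\langle\hat O,\hat O'\rangle\mid V]\ge\delta-(1+\delta)\delta/4\ge\delta/2.$$
Lemma 2 now gives $4\alpha\ge\frac12\sqrt{\delta/2}-\delta/16\ge\sqrt\omega/5$. The theorem follows because $20\cdot6^{1/4}<32$. □

**Proof of the Corollary.** The upper bounds follow from Lemma 1. The hypothesis of Theorem 3 holds whenever $9k\log(6d/k)\le\ell$, and the left side increases in $k$ on $(0,d]$.

Put $\lambda=\log(2d/\ell)\ge\log2$ and $k_*=c_1\ell/\lambda$. For a small absolute $c_1$, we have $k_*\le d$ and
$$9k_*\log(6d/k_*)=9c_1\ell\,\frac{\lambda+\log(3\lambda/c_1)}{\lambda}\le\ell.$$
If $k_*\ge1$, apply Theorem 3 with $k=\lfloor k_*\rfloor$. If $k_*<1$, it suffices to show $\alpha\ge cd^{-1/4}$. For additive models this is Theorem 1. For arbitrary models with $\varepsilon\le10^{-7}d^{-5/2}$, it is Theorem 3 with $k=1$. □

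**Proof of Theorem 4.** We use the following sparse recovery theorem [14, 15]. There is an absolute $C_0\ge1$ such that, if $1\le k\le M$ and $d\ge C_0k\log(eM/k)$, some $d\times M$ matrix $U$ has this property: every $x$ with at most $k$ nonzero entries is the unique minimizer of $\|y\|_1$ subject to $Uy=Ux$.

Take $M=\lceil d^2/\varepsilon\rceil$, $n=\lfloor d/(2C_0\log(eM))\rfloor$ and $k=2n$. If $n=0$, the claimed bound exceeds one for suitable $C$, and a noiseless model with a bounded continuous signal suffices.

Otherwise, define $\|o\|_U=\min\{\|y\|_1:Uy=o\}$ on the range of $U$, and extend it to a norm on $\mathbb R^d$. Let $V=X$ be a uniform column of $U$. Let $Z$ be the sum of $n-1$ independent uniform columns.

We always have $\|O-O'\|_U\le2n-2$. With probability at least $1-n^2/M\ge1-\varepsilon$, the sums defining $O$ and $O''$ share no column. Then $O-O''=Ux$, where $x$ has at most $2n$ nonzero entries and $\|x\|_1=2n$. So $\|O-O''\|_U=2n$, and the MNR is at most $\varepsilon$.

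Finally, $f(O)$ is a symmetric function of $n$ independent, identically distributed columns. Its centered conditional expectations given the individual columns are orthogonal and have equal variance. Bessel's inequality gives $n\operatorname{Var}E[f(O)\mid X]\le\operatorname{Var}f(O)$, a special case of [16]. Thus $\rho^2\le1/n\le C\log(d/\varepsilon)/d$. □

## B Bibliography

1. S. Wang, Z. Yang, X.-N. Zuo, M. Milham, C. Craddock, Consortium for Reliability and Reproducibility, C. E. Priebe, J. T. Vogelstein. Optimal design for discovery science: applications in neuroimaging. Manuscript, 2016.
2. E. W. Bridgeford et al. Eliminating accidental deviations to minimize generalization error and maximize replicability: applications in connectomics and genomics. *PLoS Comput. Biol.*, 2021.
3. Z. Wang, E. Bridgeford, S. Wang, J. T. Vogelstein, B. Caffo. Statistical analysis of data repeatability measures. arXiv:2005.11911.
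4. S. Noble et al. Influences on the test–retest reliability of functional connectivity MRI and its relationship with behavioral utility. *Cereb. Cortex*, 2017.
5. D. A. Spielman, S.-H. Teng. Spectral partitioning works: planar graphs and finite element meshes. *Linear Algebra Appl.*, 2007.
6. N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. arXiv:1503.07648.
7. J. Alman, R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
8. R. Bindua, H. Hatami, H. Karimi, R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038.
9. L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.
10. S. Janson. *Gaussian Hilbert Spaces*, Chapter 10. Cambridge University Press, 1997.
11. J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
12. N. Alon, R. Yuster. The 123 theorem and its extensions. *J. Combin. Theory Ser. A*, 1995.
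13. B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
14. E. J. Candès, T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
15. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*, Chapter 9. Birkhäuser, 2013.
16. A. Dembo, A. Kagan, L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.
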